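\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}
\title{A Capacity--Cost Formula for Identification of Linear Classifiers by a Moving Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controllable agent with known nonlinear dynamics reads one noisy label at each state it visits. It must identify a classifier with $d$ parameters under a budget on its average control cost. We show that the best exponential rate of decay of the error is $\Gamma/d$. Here $\Gamma$ is the value of a deterministic control problem in which the classifier is known, and the agent earns the Shannon capacity of its sensor at each step that ends exactly on the decision boundary. We give: (i) an almost sure converse for all policies; (ii) a single policy that comes within any prescribed factor of this rate at every regular classifier; (iii) a proof that almost every classifier is regular for unicycles, for controllable linear agents, and for almost every smooth agent, even with one scalar input; (iv) a Bellman inequality for $\Gamma$. As an application, a finite impulse response system of order $d$ is identified to accuracy $\delta$ through a noiseless binary sensor in $(d+o(1))\log_2(1/\delta)$ samples. This is optimal, and earlier input designs need order $d^2\log(1/\delta)$.
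\end{abstract}

\section{Introduction}
\subsection{Motivation}
A learner that may query any point can locate a threshold from noisy labels with exponentially small error. The best exponent is the capacity of the label channel, and it is reached by probabilistic bisection \cite{horstein,bz}. The method has been extended to general hypothesis classes \cite{nowak} and to weaker noise assumptions \cite{gp}. A vehicle cannot query any point. Each sample is constrained by the previous one, and moving has a price.

Raghavan and Johansson \cite{rj} posed the identification of a linear classifier as a control problem for an agent with general dynamics and a control cost. They replaced it by one-step problems and gave a convergence argument, without a rate, for exact labels. They left open convergence under noise, and the question of which dynamic program lies behind such one-step rules.

Other work treats particular kinds of motion. Sample size and travel are compared for adaptive surveys in \cite{singh}. Search for a scalar threshold with a distance penalty is analyzed in \cite{lipor,kearns}. These sensors can go directly to any chosen point. In controlled sensing, information acquisition rates are studied in \cite{nj} for freely chosen actions, and Markov observations with control costs are treated in \cite{nv} for finitely many hypotheses. We know of no earlier characterization of the best rate for general dynamics and costs.

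The difficulty is already present for a shift register, where the problem becomes input design for a finite impulse response (FIR) system with a binary sensor. Wang, Zhang and Yin \cite{wzy} bounded the time complexity of that problem, and Casini, Garulli and Vicino \cite{cgv07,cgv11} improved the upper bound. Their inputs test one coefficient at a time and use order $d^2$ samples to halve the error. Counting gives a lower bound of only $d$.

\subsection{Problem Considered}
The agent obeys $\zeta_{t+1}=\phi(\zeta_t,u_t)$ and pays $\ell(\zeta_t,u_t)$ per step. At each step it observes the side of an unknown boundary on which it lies, and this label may be flipped. The boundary has a parameter $\theta\in\R^d$. In \cite{rj}, $\theta$ consists of the slope and intercept of a line, and $\ell=\|u\|^2$. We ask for the supremum of the rates $r$ at which the error can decay like $e^{-rt}$ while the average cost stays at most $P$.

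\subsection{Contributions}
For a sensor of constant capacity $C$, the answer is
\[
\frac Cd\times\left(\begin{array}{c}\text{largest fraction of time that an agent}\\ \text{knowing $\theta$ can spend on the boundary}\\ \text{at average cost at most $P$}\end{array}\right).
\]
Theorem \ref{main} states this for state dependent noise. A dual control problem on the space of posterior distributions thus reduces to a deterministic problem on the state space. Achievability needs a regularity condition. We prove that the condition holds for almost every smooth agent and classifier, and that it cannot be dropped.

The formula has no term for exploration. This is not evident, because the best way to stay on the boundary may be to rest at one point, where labels reveal only one linear function of $\theta$. We make the agent cycle through many slightly different copies of an optimal path. Their boundary points are in general position, and this forces the information to spread over all $d$ parameters at an arbitrarily small loss.

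Several tools are borrowed. The weight update is that of \cite{horstein,bz}. Paes Leme, Podimata and Schneider \cite{pps} use the weight of a small ball to count inaccurate queries in contextual search. Looking for the answer among past queries and then testing the candidates is used in \cite{gp}. Our converse starts with a change of measure of the kind used in channel coding \cite{vh}.

\subsection{Outline}
Section \ref{s2} gives the model and the theorem. Section \ref{s3} treats the deterministic problem, the converse and regularity. Section \ref{s4} constructs the policy. Section \ref{s5} contains examples and Section \ref{s6} concludes. Logarithms are natural unless a base is shown. ``Almost every $\theta$'' refers to Lebesgue measure.

\section{Problem Formulation}\label{s2}
\subsection{The Agent}
The state space $\Z$ is an open subset of $\R^k\times M$. The first component $p(\zeta)$ of a state is the position. The smooth manifold $M$, possibly a point, holds variables such as heading or velocity. The permitted state--input pairs form an open set $D\subset\Z\times\R^m$, with $m\ge1$. The map $\phi:D\to\Z$ is $C^1$, and $\ell:D\to[0,\infty)$ is continuous.

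A \emph{path} of length $q\ge1$ is a sequence $\zeta_0,u_0,\dots,u_{q-1},\zeta_q$ with $(\zeta_t,u_t)\in D$ and $\zeta_{t+1}=\phi(\zeta_t,u_t)$. Its cost is $\sum_{t<q}\ell(\zeta_t,u_t)$. It is a \emph{loop} if $\zeta_q=\zeta_0$. A loop is \emph{simple} if $\zeta_0,\dots,\zeta_{q-1}$ are distinct. We assume controllability in the following form.

\smallskip\noindent\textbf{(A1)} For each compact $K\subset\Z$, every state of $K$ can be joined to every state of $K$ by a path. The lengths of these paths are bounded, and their state--input pairs lie in a compact subset of $D$.\smallskip

We call these paths \emph{transfers}. For fixed $K$ their costs are bounded.

\subsection{The Classifier and the Noise Model}
Let $\psi_0:\R^k\to\R$ and $\psi:\R^k\to\R^d$ be smooth, and let $\Theta\subset\R^d$ be open. Put
\[
g(\theta,p)=\psi_0(p)-\theta\cdot\psi(p).
\]
Functions of position are also regarded as functions of the state. The true label $y_\theta(\zeta)$ is $1$ if $g(\theta,\zeta)\ge0$ and $-1$ otherwise. The boundary is $H_\theta=\{p:g(\theta,p)=0\}$, and $\Sigma_\theta=\{\zeta\in\Z:p(\zeta)\in H_\theta\}$.

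\smallskip\noindent\textbf{(A2)} For $\theta\in\Theta$, $\nabla_pg\ne0$ on $H_\theta$. The values of $\psi$ on any nonempty relatively open subset of $H_\theta$ span $\R^d$.\smallskip

The main case is that of \emph{hyperplanes}: $k=d$, $p=(x,z)$, $\theta=(\rho,c)$ and $g=z-\rho\cdot x-c$. Spheres of positive radius in dimension $k\ge2$ also satisfy (A2), with $g=\|p\|^2-\theta\cdot(p,1)$.

The agent observes $Y_t=\varepsilon_ty_\theta(\zeta_t)$. Given the past, $\varepsilon_t=-1$ with probability $\eta(\zeta_t)$, and $\varepsilon_t=1$ otherwise.

\smallskip\noindent\textbf{(A3)} The function $\eta\ge0$ is known and Borel, with $\sup\eta<1/2$. It is continuous at each point of $\Sigma_\theta$, for each $\theta\in\Theta$.\smallskip

Exact labels correspond to $\eta=0$. The capacity of the sensor is
\[
C(\eta)=\log2+\eta\log\eta+(1-\eta)\log(1-\eta).
\]

\subsection{The Control Problem}
The initial state is fixed. A \emph{policy} chooses a permitted input $u_t$ and an estimate $\hat\theta_t$ as functions of $Y_0,\dots,Y_t$ and an independent random seed. Let $P_0$ be the infimum of the mean cost per step over all loops, and fix a budget $P>P_0$. A run is \emph{admissible} if
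\[
\limsup_{t\to\infty}\frac1t\sum_{s<t}\ell(\zeta_s,u_s)\le P
\]
and, for every $\delta>0$, the times at which $(\zeta_t,u_t)$ is outside a suitable compact subset of $D$ have upper density at most $\delta$. The second condition rules out escape from the domain. It holds if the run stays in a compact subset of $D$. It follows from the first condition if $\ell$ has compact sublevel sets. Accuracy is measured by
\[
E_t=-\frac1t\log\|\hat\theta_t-\theta\|.
\]

\subsection{The Main Result}
The \emph{contact times} of a path are the $t\in\{1,\dots,q\}$ with $\zeta_t\in\Sigma_\theta$. Its \emph{reward} is $\sum_{t=1}^qf_\theta(\zeta_t)$, where
\[
f_\theta(\zeta)=C(\eta(\zeta))\,\one\{\zeta\in\Sigma_\theta\}.
\]
Define
\begin{equation}\label{gamma}
\Gamma(\theta,P)=\sup\Big\{\frac{\text{reward}}{\text{length}}:\ \text{loops with }\frac{\text{cost}}{\text{length}}\le P\Big\}.
\end{equation}

Paths of length $q$ are parametrized by $(\zeta_0,u_0,\dots,u_{q-1})$. Consider the following condition on a path.

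\smallskip\noindent\textbf{(R1)} At each contact time $t$, the derivative of the map $u\mapsto g(\theta,\phi(\zeta_{t-1},u))$ at $u_{t-1}$ is nonzero.\smallskip

Under (R1), the differentials of the contact equations form a triangular system of full rank. So the nearby paths with the same contact times form a $C^1$ manifold $\mathcal P$.

\smallskip\noindent\textbf{(R2)} For each contact time $t$, the map $\mathcal P\to H_\theta$ given by $p(\zeta_t)$ is a submersion at the given path.\smallskip

In words, the last input can move a contact across the boundary, and a contact can be moved along the boundary without losing the others.

\begin{definition}
A path is \emph{regular} if it satisfies (R1) and (R2). A parameter $\theta\in\Theta$ is \emph{regular} if each path that goes one or more times around a simple loop is a limit of regular paths with the same contact times.
\end{definition}

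\begin{theorem}\label{main}
Assume (A1)--(A3) and let $P>P_0$.
\begin{enumerate}
\item[(i)] For every policy and almost every $\theta\in\Theta$, almost surely on the event that the run is admissible,
\[
\limsup_{t\to\infty}E_t\le\Gamma(\theta,P)/d.
\]
\item[(ii)] For each $\epsilon\in(0,1)$ there is a policy whose run is almost surely admissible for every $\theta\in\Theta$, and such that for every regular $\theta$, almost surely,
\[
\liminf_{t\to\infty}E_t\ge(1-\epsilon)\,\Gamma(\theta,P)/d.
\]
\item[(iii)] Let $\eta=0$ and $r>0$. Let $\Theta_0$ be a compact set of regular parameters on which $\Gamma(\theta,P)>dr$. Then some policy has admissible runs and satisfies $\|\hat\theta_t-\theta\|=O(e^{-rt})$ uniformly over $\theta\in\Theta_0$.
\end{enumerate}
\end{theorem}

A null set must be excluded in (i), since a policy may guess $\theta$. The proof of (ii) uses only that the conditional flip probability is \emph{at most} $\eta(\zeta_t)$. It therefore covers both noise models of \cite{rj}, including the one whose noisy region depends on the unknown classifier.

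\section{Analysis of the Problem}\label{s3}
\subsection{The Deterministic Problem}
For $\lambda\ge0$, let $\Lambda(\theta,\lambda)$ be the supremum over loops of the mean reward minus $\lambda$ times the mean cost.

\begin{proposition}\label{dual}
The supremum in \eqref{gamma} is unchanged if the mean cost is required to be strictly less than $P$, and
\begin{equation}\label{lag}
\Gamma(\theta,P)=\min_{\lambda\ge0}\,[\Lambda(\theta,\lambda)+\lambda P].
\end{equation}
Moreover, $\Lambda(\theta,\lambda)$ is the least $\Lambda$ for which some $V:\Z\to\R$ satisfies, on $D$,
\begin{equation}\label{bell}
\Lambda+V(\zeta)\ge f_\theta(\zeta)-\lambda\ell(\zeta,u)+V(\phi(\zeta,u)).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal E$ be the closure of the set of pairs (mean cost, mean reward) of loops. Two loops can each be repeated many times and then joined by two fixed transfers. Hence $\mathcal E$ is convex, and
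\[
\bar\Gamma(a)=\sup\{f:(c,f)\in\mathcal E,\ c\le a\}
\]
is concave and nondecreasing. Mix any point of $\mathcal E$ having $c\le P$ with a small proportion of a loop of mean cost less than $P$. This shows that the point is approximated by loops of mean cost less than $P$. The first claim follows, and $\bar\Gamma(P)=\Gamma(\theta,P)$.

Since $P>P_0$, the function $\bar\Gamma$ has a supergradient $\lambda\ge0$ at $P$. Every loop satisfies $f\le\bar\Gamma(P)+\lambda(c-P)$, so $\Lambda+\lambda P\le\Gamma$. The reverse inequality holds for all $\lambda\ge0$ by definition.

Summing \eqref{bell} around loops gives $\Lambda\ge\Lambda(\theta,\lambda)$. For $\Lambda=\Lambda(\theta,\lambda)$, fix a state $\zeta^\circ$. Let $V(\zeta)$ be the supremum of $\sum_{t<q}[f_\theta(\zeta_t)-\lambda\ell(\zeta_t,u_t)-\Lambda]$ over paths from $\zeta$ to $\zeta^\circ$. It is finite, because one fixed transfer closes all these paths into loops. Prepending a step to a path gives \eqref{bell}.
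\end{proof}

\subsection{The Converse}
For an open ball $\B\subset\Theta$, let $\N_\B$ be the closure in $\Z$ of the set of states whose label is not the same for all parameters in $\B$. Put
\[
I_t(\B)=\sum_{s\le t}C(\eta(\zeta_s))\,\one\{\zeta_s\in\N_\B\}.
\]

\begin{lemma}\label{info}
For every policy and almost every $\theta\in\B$, almost surely,
\[
d\,\limsup_t E_t\le\limsup_t I_t(\B)/t .
\]
\end{lemma}

\begin{proof}
By conditioning on the seed and using Fubini's theorem, we may assume that the policy is deterministic. Define a law $\mathbb Q$ on label sequences as follows. If $\zeta_s\in\N_\B$, then $Y_s$ is a fair coin. Otherwise $Y_s$ has the conditional law common to all parameters in $\B$.

For $\theta\in\B$, let $L_t$ be the likelihood ratio of $Y_0,\dots,Y_t$ under $\PP_\theta$ against $\mathbb Q$. The increment of $\log L_t$ vanishes outside $\N_\B$. Inside, under $\PP_\theta$, it is $\log(2(1-\eta))$ with probability $1-\eta$ and $\log(2\eta)$ with probability $\eta$. Its conditional mean is $C(\eta)$ and its variance is uniformly bounded. The martingale strong law gives $\log L_t=I_t(\B)+o(t)$ almost surely.

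Let $v_d$ be the volume of the unit ball. For rationals $a<dr$,
\begin{align*}
&\int_\B\PP_\theta\big(L_t\le e^{at},\ \|\hat\theta_t-\theta\|\le e^{-rt}\big)\,d\theta\\
&\quad\le e^{at}\int_\B\mathbb Q\big(\|\hat\theta_t-\theta\|\le e^{-rt}\big)\,d\theta\le v_d\,e^{(a-dr)t}.
\end{align*}
This is summable in $t$. So for almost every $\theta$, almost surely, the event for each pair $(a,r)$ occurs only finitely often. If the claimed inequality failed, one of these events would occur infinitely often.
\end{proof}

\begin{lemma}\label{occ}
Let $\B_1\supset\B_2\supset\cdots$ be balls containing $\theta$ with radii tending to zero. Every admissible run satisfies
\[
\gamma:=\inf_j\limsup_t I_t(\B_j)/t\le\Gamma(\theta,P).
\]
\end{lemma}

\begin{proof}
Let $F_j$ be the product of $\one_{\N_{\B_j}}$ and the upper semicontinuous envelope of $C\circ\eta$. These functions are bounded, upper semicontinuous and decreasing in $j$. A state outside $\Sigma_\theta$ is outside $\N_{\B_j}$ for large $j$. With (A3), this gives $\lim_jF_j\le f_\theta$.

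Choose $t_j\to\infty$ with $I_{t_j}(\B_j)/t_j\ge\gamma-1/j$. View the run as a point of $D^{\mathbb N}$, and let $\mu_j$ be the empirical measure of its first $t_j$ shifts. By admissibility, each coordinate marginal is tight. Hence a subsequence of $(\mu_j)$ converges weakly to a probability measure $\mu$. This measure is shift invariant and is carried by the closed set of sequences that obey the dynamics.

Regard $\ell$, $F_i$ and $f_\theta$ as functions of the first coordinate. Since $F_i\ge F_j$ for $j\ge i$, the portmanteau theorem gives $\int F_i\,d\mu\ge\gamma$ for every $i$. Thus $\int f_\theta\,d\mu\ge\gamma$. Also $\int\ell\,d\mu\le P$, since $\ell$ is continuous and nonnegative.

By Poincar\'e recurrence, $\mu$-almost every sequence returns infinitely often to a compact set containing its initial state. At each return, a transfer of bounded length and cost closes it into a loop. The Birkhoff limit of the averages of $f_\theta-\lambda\ell$ is therefore at most $\Lambda(\theta,\lambda)$. Integrating gives $\gamma-\lambda P\le\Lambda(\theta,\lambda)$ for every $\lambda\ge0$. Now use \eqref{lag}.
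\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Apply Lemma \ref{info} to the countably many balls with rational center and radius. Apply Lemma \ref{occ} to a nested sequence of them that shrinks to $\theta$.
\end{proof}

\subsection{Regular Classifiers}
To give a meaning to ``almost every agent'', let the state lie in $\R^n$, with the first $k$ coordinates as position. Fix smooth maps $\phi_0,\chi_1,\chi_2,\dots:\R^{n+m}\to\R^n$ with $\sum_j\|\chi_j\|_{C^j}<\infty$. Suppose that finite linear combinations of the $\chi_j$ can take arbitrary values and first derivatives on any finite set. Small multiples of a Gaussian times the vector monomials have these properties. Put
\begin{equation}\label{pert}
\phi_\xi=\phi_0+\sum_j\xi_j\chi_j,
\end{equation}
where the $\xi_j$ are independent and uniform on $[-1,1]$. The map $\phi_0$ is arbitrary, and the perturbation can be as small as desired.

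\begin{theorem}\label{reg}
Assume (A2).
\begin{enumerate}
\item[(a)] If $\partial_u(p\circ\phi)$ has rank $k$ everywhere, then every $\theta$ is regular. This includes the unicycle of \cite{rj} with continuous inputs and positive speed.
\item[(b)] Every line is regular for the unicycle with fixed speed $v>0$, given by $\alpha'=\alpha+u$ and $p'=p+v(\cos\alpha',\sin\alpha')$ with $|u|<\bar u\le\pi$.
\item[(c)] If the state is the position and $\phi=A\zeta+Bu$ with $(A,B)$ controllable, then almost every hyperplane is regular.
\item[(d)] For almost every $\xi$, almost every $\theta$ is regular for $\phi_\xi$, whatever the open sets $\Z$ and $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (R1), a first order variation that preserves the contacts up to time $t$ extends to one that preserves all contacts. It suffices to adjust the input before each later contact.

(a) Condition (R1) holds because $\nabla_pg\ne0$. Varying $u_{t-1}$ moves $p(\zeta_t)$ in any tangent direction of $H_\theta$, which gives (R2).

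(b) Translation along the line gives (R2) whenever (R1) holds. Measure headings from the line. Then (R1) fails at a contact $t$ exactly when $|\sin\alpha_t|=1$. If $s$ is the preceding contact time, then $\sum_{s<j\le t}\sin\alpha_j=0$. A turn by $\pi$ is not permitted, so some $j\in(s,t)$ has $|\sin\alpha_j|<1$. Change $\alpha_t$ slightly and adjust $\alpha_j$ to preserve the sum. At the first contact, adjust the initial position instead. Thus every path is a limit of regular paths with the same contact times.

For (c) and (d), call a step $(\zeta,u)$ \emph{good} if the following hold. It satisfies (R1) if it ends in $\Sigma_\theta$. The derivative $\mathrm d\phi(\zeta,u)$ is onto, and if $\zeta\in\Sigma_\theta$ it is still onto when restricted to $T_\zeta\Sigma_\theta\times\R^m$.

A path of good steps is regular. Indeed, consider the variations of $\zeta_t$ that preserve the contacts up to time $t$. By induction on $t$, they include $T_{\zeta_t}\Sigma_\theta$ when $\zeta_t\in\Sigma_\theta$, and fill the whole tangent space otherwise. This gives (R2).

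(c) Let $\nu=(-\rho,1)$ be the normal. Controllability implies that $B\neq0$ and that $[A\ B]$ is onto. Condition (R1) holds unless $\nu\in\ker B^\top$. If $A(\nu^\perp)+\operatorname{Im}B\ne\R^d$, some $w\ne0$ has $B^\top w=0$ and $A^\top w\in\R\nu$. Here $A^\top w\ne0$, so $\nu\in A^\top\ker B^\top$. Hence all steps are good unless $\nu$ lies in one of two proper subspaces.

(d) We use the transversality theorem \cite{guillemin}. If $J:X\times\Xi\to Y$ is a smooth submersion and $W\subset Y$ is a submanifold, then $J(\cdot,\xi)$ is transversal to $W$ for almost every $\xi$. The preimage of $W$ is then empty or a submanifold with the same codimension as $W$.

Fix $\theta$, a length $q$ and a set of contact times. Let $X$ be the manifold of cyclic sequences $x=(\zeta_t,u_t)_{t\bmod q}$ in $\R^{n+m}$ whose states are distinct and whose positions lie in $H_\theta$ exactly at those times. Define
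\[
J(x,\xi)=\big(x,\ (\phi_\xi(\zeta_t,u_t)-\zeta_{t+1})_t,\ (\mathrm d\phi_\xi(\zeta_t,u_t))_t\big).
\]
The simple loops are the preimage of the submanifold $W$ on which the second component vanishes.

A step fails to be good when a row vector of length $m$ vanishes, or when a matrix with $n$ rows and at least $n-1+m\ge n$ columns has rank less than $n$. Each such vector or matrix is a surjective linear function of the third component of $J$, depending smoothly on $x$. Splitting by rank, the failures lie in finitely many submanifolds $W_i\subset W$ of positive codimension in $W$.

Cover $X$ by countably many open sets, on each of which a fixed finite family of the $\chi_j$ realizes all values and first derivatives at the $q$ points. There $J$ is a submersion in $x$ and the corresponding $\xi_j$, for any values of the other coefficients. So for almost every $\xi$, $J(\cdot,\xi)$ is transversal to $W$ and to all the $W_i$. The simple loops then form a manifold. Those with a step that is not good lie in finitely many submanifolds of smaller dimension. Hence every simple loop is a limit of loops of good steps with the same contact times, and all repetitions of these loops are regular.

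There are countably many lengths and contact sets. The pairs $(\theta,\xi)$ at which some transversality fails form a $\sigma$-compact set, being a countable union of projections of locally closed sets. Fubini's theorem finishes the proof. Since $\Z$ and $D$ are open, close approximations of a permitted loop are permitted.
\end{proof}

\section{Algorithms}\label{s4}
We first build an algorithm that works for all $\theta$ near a given regular parameter. We then remove the need for that parameter.

\subsection{The Local Algorithm}
Fix a regular $\theta^\circ$ and a rate $r$ with $0<dr<\Gamma(\theta^\circ,P)$. In the construction below, contacts refer to $\theta^\circ$.

\subsubsection{Nominal Paths}
By Proposition \ref{dual}, some loop has mean cost less than $P$ and mean reward greater than $dr$. Cut it at repeated states into $h$ simple loops. Lengths, costs and rewards add under this operation. Let $K$ be a compact set with the states of these loops in its interior. Let transfers in $K$ have length at most $T_K$ and cost at most $L_K$.

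Go around each simple loop the same large number of times. This gives paths $\pi_1,\dots,\pi_h$ whose total length $q$, cost $L$ and reward $G_0$ satisfy
\begin{equation}\label{nom}
L+hL_K<Pq,\qquad G_0>drT,\qquad T:=q+hT_K.
\end{equation}
By regularity of $\theta^\circ$ and (A3), we may replace the $\pi_i$ by nearby regular paths in the interior of $K$ that still satisfy \eqref{nom}.

A \emph{slot} is a pair consisting of one of these paths and one of its contact times. Let $S$ be the set of slots, and let $\zeta^s$ be the state at slot $s$. Choose $\eta_s\in(\eta(\zeta^s),1/2)$ such that $G:=\sum_sC(\eta_s)>drT$. Put $b=\max_s\log((1-\eta_s)/\eta_s)$. Fix an integer $N\ge d$ with
\begin{equation}\label{N}
N(G-drT)>b(d-1)|S|.
\end{equation}

\subsubsection{Copies in General Position}
\begin{lemma}\label{copies}
Arbitrarily near a regular path there are $N$ regular paths with the same contact times and the following property. At each contact time, any $d$ of the $N$ vectors $\psi(\zeta_t)$ are linearly independent.
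\end{lemma}

\begin{proof}
Shrink $\mathcal P$ so that all its paths are regular. Each map $p(\zeta_t):\mathcal P\to H_{\theta^\circ}$ is then open. By (A2), for a proper subspace $V\subset\R^d$, the set $\{p\in H_{\theta^\circ}:\psi(p)\in V\}$ is closed and nowhere dense. So is its preimage in $\mathcal P$.

Choose the paths one at a time. At each contact time, the new vector must avoid the spans of at most $d-1$ vectors already chosen for that time. This excludes only finitely many closed nowhere dense subsets of $\mathcal P$.
\end{proof}

Choose $N$ such \emph{copies} of each $\pi_i$. Take them close enough to $\pi_i$, and surround each by a small enough neighborhood in path space, that all paths in these neighborhoods have the following properties.
\begin{itemize}
\item They stay in $K$, and their state--input pairs stay in a compact subset of $D$.
\item Any choice of one path for each $i$ has total cost less than $Pq-hL_K$.
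\item At slot $s$ they have $\eta\le\eta_s$.
\item The matrices whose rows are the values of $\psi$ at one slot, on paths near $d$ distinct copies, have uniformly bounded inverses.
\end{itemize}

\subsubsection{Steering Across the Boundary}
\begin{lemma}\label{tube}
There is a closed ball $Q$ centered at $\theta^\circ$, and a segment of inputs for each slot of each copy, with the following property. Start at the initial state of a copy. Use any input from the segment at each step ending in a slot, and the copy's own input at all other steps. Then the path stays in the chosen neighborhood. At each slot, one endpoint of the segment leads to label $1$ for all $\theta\in Q$, and the other leads to label $-1$ for all $\theta\in Q$.
\end{lemma}

\begin{proof}
Write $(\zeta_t,u_t)$ for the copy, and work backward from a small neighborhood of its final state. Suppose an open neighborhood $O_{t+1}$ of $\zeta_{t+1}$ has been chosen. If $t+1$ is not a contact time, put $U_t=\{u_t\}$. Otherwise (R1) gives an arbitrarily short segment $U_t$ through $u_t$ with $\phi(\zeta_t,U_t)\subset O_{t+1}$, at whose endpoints $g(\theta^\circ,\phi(\zeta_t,\cdot))$ has strictly opposite signs.

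By continuity, the inclusion and the signs persist for states in a small neighborhood $O_t$ of $\zeta_t$ and for parameters near $\theta^\circ$. There are finitely many steps and copies, so one ball $Q$ serves for all.
\end{proof}

\subsubsection{Probes}
Take $d$ states in $\Sigma_{\theta^\circ}$ with independent values of $\psi$. Through each, choose a smooth arc $\sigma_i:[-1,1]\to\Z$, with $\sigma_i(0)$ equal to that state, along which $g(\theta^\circ,\cdot)$ has positive derivative.

Shrink $Q$ so that, for $\theta\in Q$, the function $g(\theta,\sigma_i(\cdot))$ is strictly increasing with a zero $\tau_i(\theta)\in(-1,1)$. The gradient of $\tau_i$ at $\theta^\circ$ is a nonzero multiple of $\psi(\sigma_i(0))$. After a further shrinking, $\tau=(\tau_1,\dots,\tau_d)$ is therefore bi-Lipschitz on $Q$. A \emph{probe} is a transfer to $\sigma_i(v)$ followed by reading the label. It is a noisy test of whether $v\ge\tau_i(\theta)$, and it has bounded length and cost.

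Let $Q'$ be the ball concentric with $Q$ and of half its radius. Choose $v_0\in(0,1)$ such that $\theta\in Q$ and $\|\tau(\theta)\|_\infty\le v_0$ imply $\theta\in Q'$. The \emph{cell} of the algorithm is
\[
\Delta=\{\theta\in\R^d:\ y_\theta(\sigma_i(\pm v_0))=\pm1\text{ for all }i\}.
\]
It is convex, has $\theta^\circ$ in its interior, and satisfies $\Delta\cap Q\subset Q'$. By convexity, $\Delta\subset Q'$. Membership in $\Delta$ is decided by the true labels of $2d$ fixed states.

\subsubsection{The Algorithm}
Algorithm \ref{alg} keeps a probability density $w$ on $Q$. The input required in line 6 exists by the intermediate value theorem. Indeed, the integral in that line is $0$ and $1$ at the two ends of the segment by Lemma \ref{tube}. It is continuous along the segment, because $\psi\ne0$ there and hyperplanes have measure zero. The update in line 8 then preserves the total mass.

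\begin{algorithm}
\caption{Bisection along copies of a path}\label{alg}
\begin{algorithmic}[1]
\State $w\gets$ uniform density on $Q$; $\hat\theta\gets\theta^\circ$.
\For{round $R=1,2,\dots$}
\For{each of the $Nh$ copies}
\State Transfer to its initial state and apply its inputs, except as follows.
\For{each step ending in a slot $s$}
\State Choose the input in the segment so that the next state $\zeta$ has $\int w(\vartheta)\one\{y_\vartheta(\zeta)=1\}\,d\vartheta=\frac12$.
\State Move, record the sample $\zeta$, and read $Y$.
\State Multiply $w(\vartheta)$ by $2(1-\eta_s)$ if $y_\vartheta(\zeta)=Y$, and by $2\eta_s$ otherwise.
\EndFor
\EndFor
\If{$R=j^2$ for an integer $j$}
\State Update $\hat\theta$ by decoding, and return to $K$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\emph{Decoding} after round $j^2$ has three steps.
\begin{enumerate}
\item For every $d$ recorded samples from one slot and $d$ distinct copies, solve the $d$ linear equations $g(\vartheta,\zeta)=0$. Let $\mathcal L$ consist of $\theta^\circ$ and the solutions that lie in $Q$. Then $|\mathcal L|=O(j^{2d})$.
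\item For each $i$, sort the distinct values in $\tau_i(\mathcal L)$. Run a binary search for $\tau_i(\theta)$ over the midpoints of consecutive values. Decide each comparison by the majority of $\lceil\sqrt j\rceil$ probes. Let $\hat\tau_i$ be the value selected.
\item Let $\hat\theta$ minimize $\|\tau(\vartheta)-\hat\tau\|_\infty$ over $\vartheta\in\mathcal L$.
\end{enumerate}

\begin{proposition}\label{local}
If $\theta\in\Delta$, then almost surely the run of Algorithm \ref{alg} is admissible and $\|\hat\theta_t-\theta\|\le e^{-rt+o(t)}$. This remains true if the algorithm is paused between rounds for a total duration and cost of $o(t)$ up to time $t$. Without noise or pauses, the error bound is deterministic and uniform over $\Delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: the weight of $\theta$ grows.} At slot $s$ the flip probability is at most $\eta_s$. So the increment of $\log w(\theta)$ is bounded and has conditional mean at least $C(\eta_s)$. By the martingale strong law, the density after $R$ rounds almost surely satisfies
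\begin{equation}\label{grow}
\log w_R(\theta)\ge RNG-o(R).
\end{equation}

\emph{Step 2: the list contains an accurate point.} Put $\varrho=e^{-rNTR}$. For large $R$, the ball of radius $\varrho$ about $\theta$ lies in $Q$. Call a sample $\zeta$ from the first $R$ rounds \emph{close} if $|g(\theta,\zeta)|\le\varrho\|\psi(\zeta)\|$. A sample that is not close has the same true label for all parameters in this ball.

Suppose that, at each slot, at most $d-1$ copies have produced a close sample. Then there are at most $(d-1)|S|R$ close samples. Each changes $\log w(\vartheta)-\log w(\theta)$ by at most $b$. For $\vartheta$ in the ball, the other samples leave this difference unchanged. Integrating over the ball and using \eqref{grow} gives
\[
1\ge\exp\Big(R\big[N(G-drT)-b(d-1)|S|\big]-o(R)\Big).
\]
For large $R$ this contradicts \eqref{N}.

So for all large $R$, some slot has close samples from $d$ distinct copies. The linear system they define has a uniformly bounded inverse, and its residual at $\theta$ is $O(\varrho)$. Its solution is within $O(\varrho)$ of $\theta$. Since $\theta\in Q'$, this solution belongs to $Q$ for large $R$. Hence, at $R=j^2$,
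\[
e_j:=\min_{\vartheta\in\mathcal L}\|\tau(\vartheta)-\tau(\theta)\|_\infty=O(e^{-rNTj^2}).
\]

\emph{Step 3: decoding finds such a point.} Decoding $j$ takes $O(\log j)$ majority votes. By Azuma's inequality each is wrong with probability at most $e^{-c\sqrt j}$, for a constant $c>0$. Almost surely, all votes are correct for large $j$.

In that case $\hat\tau_i$ is a value in $\tau_i(\mathcal L)$ nearest to $\tau_i(\theta)$, so $\|\hat\tau-\tau(\theta)\|_\infty\le e_j$. Some point of $\tau(\mathcal L)$ is then within $2e_j$ of $\hat\tau$, and so $\|\tau(\hat\theta)-\tau(\theta)\|_\infty\le3e_j$. As $\tau$ is bi-Lipschitz, $\|\hat\theta-\theta\|=O(e^{-rNTj^2})$.

\emph{Step 4: time and cost.} Apart from decoding, a round lasts between $Nq$ and $NT$ steps. It costs at most $NPq$ and stays in a fixed compact subset of $D$. The first $j$ decodings have total length and cost $O(j^{3/2}\log j)=o(j^2)$. So the run is admissible.

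Decoding $j+1$ ends by time $(1+o(1))NTj^2$. Until then the estimate from decoding $j$ is in use, which proves the error bound. Pauses of total length and cost $o(t)$ affect neither conclusion.

Without noise, all votes are correct and every increment in Step 1 is at least $C(\eta_s)$. All the estimates above are then uniform over $\Delta$.
\end{proof}

\subsection{The Global Algorithm}
\begin{proof}[Proof of Theorem \ref{main}(ii)]
Put $r_l=(1-\epsilon)^l(\log2)/d$ for $l\ge1$. Each regular $\theta^\circ$ with $\Gamma(\theta^\circ,P)>dr_l$ is interior to the cell of a local algorithm with rate $r_l$. By the Lindel\"of property, countably many of these cells cover all such $\theta^\circ$. List the resulting algorithms, over all $l$, as $\mathcal A_1,\mathcal A_2,\dots$. Also fix an idle loop of mean cost less than $P$.

The policy starts on the idle loop and makes occasional \emph{surveys}. Survey $j$ visits each of the $2d$ test states of $\mathcal A_1,\dots,\mathcal A_j$ a total of $j$ times. It accepts an algorithm if the majority labels place $\theta$ in its cell. The policy then selects the accepted algorithm with the largest rate, breaking ties by the smallest index. It resumes that algorithm if it was already running, and starts it afresh otherwise. If none is accepted, it follows the idle loop and reports a constant estimate.

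The states involved in survey $j$ lie in a compact set that depends only on $j$. By (A1), its length and cost, including the transfers before and after it, have a deterministic bound $\beta_j\ge1$. Start survey $j$ at the first end of a round or idle loop that follows both survey $j-1$ and time $j(\beta_1+\dots+\beta_j)$. The surveys then use $o(t)$ time and cost up to time $t$.

Survey $j$ makes an error with probability at most $2dje^{-cj}$. Almost surely, only finitely many surveys make errors. Every nonempty set of rates $r_l$ has a largest element. So the selection is eventually constant. It is an algorithm of largest rate among those whose cell contains $\theta$, or the idle loop if there is none.

There are countably many algorithms and starting times, so Proposition \ref{local} applies almost surely to the final execution. In both cases the run is admissible and $\liminf E_t\ge0$.

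Finally, let $\theta$ be regular with $\Gamma=\Gamma(\theta,P)>0$. Let $l$ be the first index with $dr_l<\Gamma$. Since $\Gamma\le\log2$, we have $r_l\ge(1-\epsilon)\Gamma/d$. Some cell with rate $r_l$ contains $\theta$, so $\liminf E_t\ge r_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
By compactness, $\Theta_0$ is covered by finitely many cells of local algorithms with rates greater than $r$. One noiseless survey finds a cell containing $\theta$. Run its algorithm and use the uniform bound in Proposition \ref{local}.
\end{proof}

\section{Examples}\label{s5}
In this section $\eta$ is constant and $C=C(\eta)$.

\subsection{An Agent with a Restoring Force}
Let $\zeta_{t+1}=\alpha\zeta_t+u_t$ in $\R^d$, with $0\le\alpha<1$ and $\ell=\|u\|^2$. For a hyperplane at distance $a>0$ from the origin and any $P>0$, the optimal exponent is
\[
\frac{\Gamma(\theta,P)}d=\frac Cd\,\min\Big\{1,\ \frac{P}{(1-\alpha)^2a^2}\Big\}.
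\]
To see this, apply the Cauchy--Schwarz inequality to the normal component of the motion. The cost between two contacts $l$ steps apart is at least
\[
a^2(1-\alpha^2)\frac{1-\alpha^l}{1+\alpha^l}\ge(1-\alpha)^2a^2.
\]
This bounds the fraction of contact times. The bound is approached by dividing the time between rest at the origin and rest at the nearest boundary point.

\subsection{Agents with One Input}
Let $\zeta_{t+1}=A\zeta_t+Bu_t$ be controllable in $\R^d$, with one unconstrained scalar input. Its equilibrium states form a line, which meets almost every hyperplane in one point. If $P$ exceeds the cost of resting at that point, then $\Gamma=C$. By Theorems \ref{main} and \ref{reg}(c), the optimal exponent is $C/d$ for almost every such hyperplane. This equals the exponent of a learner that may query any point of $\R^d$.

Bounded smooth perturbations of this system still satisfy (A1). The endpoint after $d$ steps is a surjective affine function of the inputs plus a bounded continuous term, so Brouwer's theorem applies. Thus, if $\phi_0$ in \eqref{pert} is any such perturbation, the formula $\Gamma/d$ holds for almost every $\phi_\xi$ and almost every hyperplane.

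\subsection{FIR Systems with a Binary Sensor}
A sensor with a known threshold $c\ne0$ reports whether $\sum_{i=1}^d\theta_iu_{t-i}\ge c$. The inputs are chosen adaptively, subject to $|u_t|<\bar u$.

\begin{corollary}
Let $\Theta_0\subset\R^d$ be compact with nonempty interior. Suppose that $\theta_1\theta_d\ne0$ and $|c|<\bar u\,|\sum_i\theta_i|$ on $\Theta_0$. Without noise, the least number of samples that guarantees error at most $\delta$ on $\Theta_0$ is $(d+o(1))\log_2(1/\delta)$ as $\delta\to0$. With flipped labels, the optimal exponent is $C/d$ at almost every $\theta\in\Theta_0$.
\end{corollary}

\begin{proof}
Take $\zeta_t=(u_{t-1},\dots,u_{t-d})\in(-\bar u,\bar u)^d$, $g=\theta\cdot\zeta-c$ and $\ell=0$. Any state can be loaded in $d$ steps, which gives (A1). Assumption (A2) holds because $c\ne0$.

Every step is good in the sense of the proof of Theorem \ref{reg}. Condition (R1) follows from $\theta_1\ne0$. Since $\theta_d\ne0$, the first $d-1$ coordinates vary freely on $H_\theta$, so the restricted derivative is onto. The constant input $c/\sum_i\theta_i$ keeps the state on the boundary, so $\Gamma=C$.

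Theorem \ref{main} gives the noisy statement and the noiseless upper bound. For the lower bound, $t$ labels allow at most $2^t$ estimates, and the balls of radius $\delta$ about them must cover $\Theta_0$.
\end{proof}

Under these conditions the counting bound is asymptotically exact, and the extra factor of order $d$ in the designs of \cite{wzy,cgv07,cgv11} is unnecessary. Those papers also treat bounded additive disturbances, which we do not.

\subsection{A Classifier That Is Not Regular}
Let the state be a queue of $l>d$ positions in $\R^d$. The first entry is the current position, and the input is appended at the end. Take hyperplanes, zero cost and exact labels. Assumptions (A1)--(A3) hold, and $\Gamma=\log2$ because the agent can rest on the boundary. Condition (R1) fails.

Each block of $l$ positions is fixed before any of its labels is read. The class has VC dimension $d$, so a block has at most $\beta=\sum_{i\le d}\binom li<2^l$ label patterns \cite{sauer}. Given the seed, there are $O(\beta^{t/l})$ possible estimates at time $t$. A volume bound and the Borel--Cantelli lemma give, for almost every $\theta$,
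\[
\limsup_t E_t\le\frac{\log\beta}{dl}<\frac\Gamma d.
\]
So regularity cannot be omitted from Theorem \ref{main}(ii).

\section{Conclusion and Future Work}\label{s6}
For a controllable agent and almost every regular classifier, the optimal identification exponent is $\Gamma(\theta,P)/d$. The dynamics and the cost enter only through the time that the agent can afford to spend on the boundary, weighted by the capacity of its sensor. For the problem of \cite{rj}, this gives convergence under noise with the optimal exponent, and it identifies \eqref{bell} as the dynamic program that governs that exponent. It does not decide whether the particular stochastic algorithm of \cite{rj} converges.

The result is asymptotic. We have not bounded the time after which the exponent is attained, and the global policy is not claimed to be computationally efficient. The exact exponent for agents with delay remains open, as does the corresponding question when the motion itself is noisy.

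\end{document}
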